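# The Price of the Longest Match in Universal Prediction with Limited Training Data

Claude

*Autonomous unpublished manuscript*

## Abstract

Ziv proposed to measure a universal predictor against an oracle that knows the source but sees only the longest suffix that has recurred among the last $n$ letters. We ask how many letters $N$ a universal predictor needs in order to match this oracle for every stationary source.

For a binary alphabet and $n\le N$, the minimax excess prediction error is shown to be $\log n/(2\log N)+o(1)$. For an alphabet of $A$ letters, an excess error $\varepsilon<1/2$ requires $N=n^{(\log_2A)/(2\varepsilon)+o(1)}$ letters, and this many suffice.

If the source mixes within $M$ steps and $n$ is somewhat smaller than $N$, the same formula holds with $\min(n,M)$ in place of $n$. Thus the benchmark is attainable exactly when the oracle's window or the mixing time is subpolynomial in $N$. The converse holds already for Markov sources of polylogarithmic order with positive transition probabilities. The corresponding constants for logarithmic loss are also determined.

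## 1 Introduction

Let $\dots,X_{-1},X_0,X_1,\dots$ be a stationary source with unknown law $P$ over $\mathbf A=\{0,\dots,A-1\}$, where $A\ge2$. Write $X_i^j=X_i\cdots X_j$. A predictor $g$, possibly randomized, observes $X_{-N}^0$ and has error probability
$$e(g,P)=\Pr[g(X_{-N}^0)\ne X_1].$$

Let $S_n(t)$ be the longest suffix of $X_{t-n}^t$ that also occurs in $X_{t-n}^{t-1}$. It may be empty. Put $S_n=S_n(0)$ and
$$\pi_n(P)=\min_h\Pr[h(S_n)\ne X_1].$$
The minimizing function $h$ may depend on $P$. In the notation of Ziv [1], $S_n=X^0_{-K_0(X_{-n}^0)}$, and $\pi_n$ is the error of the predictor based on $P(X_1\mid X_{-K_0}^0,K_0)$. This is the benchmark in Restriction 1 of that paper. Related benchmarks for compression appear in [3], [4].

The benchmark is intended to describe what can be learned from $n$ letters. We ask how many letters it is actually worth. Define
$$R(N,n)=\inf_g\sup_P\,[\,e(g,P)-\pi_n(P)\,],$$
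where the supremum is over all stationary sources. Let $\beta(M)$ be the total variation distance between the law of $(X_{-\infty}^0,X_M^\infty)$ and the product of its two marginals. Define $R(N,n,M)$ by restricting the supremum to sources with $\beta(M)\le1/N$. We determine both quantities to first order.

The closest earlier statement is Theorem 1 of [1], according to which a constant ratio $N/n$ gives a small excess error for a class of Markov sources. It is discussed in Section 2. Jacquet, Szpankowski and Apostol [5] analyze a pattern-matching predictor for a fixed mixing source. Ziv and Merhav [6] show that context trees can be matched uniformly if and only if they have $o(N)$ leaves. Their positive result does not apply here, since $S_n$ may take far more than $N$ values.

Sharan, Kakade, Liang and Valiant [7] obtain a sample size of the form $A^{\Theta((\log n)/\varepsilon)}$ for hidden Markov sources with $n$ states. Its necessity there concerns efficient algorithms and rests on a hardness assumption. The converse below holds for all predictors.

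Throughout, logarithms are binary unless a base is shown, and
$$\lambda=\lceil\log N\rceil,\qquad \delta_N=\frac{\log\log N}{\log N}.$$
Implied constants depend only on $A$, and $N$ exceeds a constant depending only on $A$.

## 2 Main Results

**Theorem 1** *If $1\le n\le N^{1/\log A}$, then*
$$R(N,n)=\frac{\log n}{2\log_AN}+O(\delta_N).$$

**Theorem 2** *If $1\le n\le N/\lambda^6$ and $1\le\min(n,M)\le N^{1/\log A}$, then*
$$R(N,n,M)=\frac{\log\min(n,M)}{2\log_AN}+O(\delta_N).$$

The converse also applies, with a smaller constant, to an oracle that makes no use of the fact that the match is longest. Let $\tilde\pi_n(P)\ge\pi_n(P)$ be the error of the rule which, when $S_n=s$, maximizes the ordinary conditional probability $P(a\mid s)$. Ties may be broken in any way.

**Theorem 3** *Let $\mu$ be an integer with $\lambda^7\le\mu\le N^{1/\log A}$, and let $\mu\le n\le N$. For every predictor $g$ there is a stationary Markov source $P$, with positive transition probabilities and order $K=O(\lambda^2/\log\mu)$, such that:*

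1. *$\beta(\mu)\le1/N$;*
2. *$\Pr[P(X_{-K+1}^0)\ge1/N]=O(K\lambda^2/\mu)$;*
3. *$e(g,P)-\pi_n(P)\ge\dfrac{\log\mu}{2\log_AN}-O(\delta_N)$.*

*There is also such a source with part 3 replaced by*
$$e(g,P)-\tilde\pi_n(P)\ge c\,\frac{\log\mu}{\log_AN}-O(\delta_N),$$
*where $c>0$ is an absolute constant.*

The proofs are given in the Appendix.

**Discussion:**

1. For $A=2$, Theorem 1 covers every $n\le N$. For $A\ge3$ and $N^{1/\log A}<n\le N$, Theorem 3 gives $R(N,n)\ge1/2-O(\delta_N)$, but we do not determine the exact value. This suffices to show that, for every alphabet and fixed $0<\varepsilon<1/2$, the least $N\ge n$ with $R(N,n)\le\varepsilon$ is
$$N=n^{(\log A)/(2\varepsilon)+o(1)}.$$
For example, a binary predictor with $n^2$ letters still trails the oracle by $1/4-o(1)$.

2. For $n\le N/\lambda^6$, Theorems 2 and 3 show that $R(N,n,M)\to0$ if and only if $\min(n,M)=N^{o(1)}$.

3. Take $A=2$, $N/n$ a large constant, and $\mu=\lfloor N^\alpha\rfloor$ with fixed $0<\alpha<1$. The source in Theorem 3 then has order $O(\log N)$. By part 2 it satisfies the entropy condition of [1], with $H_1=(\log N)/(K-1)$ bounded away from zero. Yet the excess error is at least $\alpha/2-o(1)$. Hence Theorem 1 of [1], with the benchmark of Restriction 1, cannot hold uniformly over the class stated in 2002. Ziv published a correction [2]. We have not been able to consult it and make no claim about the amended statement.

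4. The hard source recites words from a dictionary too large to learn. Each word is so repetitive that the longest match lies inside the current word and identifies it. The match also identifies the position within that word. The oracle can therefore look up the next letter.

## 3 A Universal Prediction Algorithm

Let $n\le N/2$, and set $T=\lambda^2$ and $\ell=\lfloor\log_A(N/\lambda^3)\rfloor$. For $k\ge0$ define
$$c_k=\sum_{j=1}^n\frac1j\,\mathbf 1\{X_{-k+1-j}^{-j}=X_{-k+1}^0\}.$$
Let $c_k(a)$ be the part of this sum for which $X_{1-j}=a$. Put $q_k(a)=c_k(a)/c_k$, or $q_k(a)=1/A$ if $c_k=0$.

The predictor $g^*$ is as follows.

1. Draw $\tau$ uniformly from $\{0,\dots,N-n\}$. Let $J$ be the set of $t\in[-\tau,-1]$ with $S_n(t)=S_n$.

2. If $|J|\ge T$, output $a$ with probability proportional to
$$\exp\bigl(\#\{t\in J:X_{t+1}=a\}/\lambda\bigr).$$

3. Otherwise, set $r=\ell$ if $|S_n|<T$, and $r=T$ if $|S_n|\ge T$. Draw $k$ uniformly from $\{0,\dots,r-1\}$. Output a letter from a distribution $p$ satisfying
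$$p(a)\ge\bigl(1+\tfrac12\log q_k(a)\bigr)_+\quad\text{for all }a.$$

Such a distribution exists. If $s\ge1$ of these lower bounds are positive, then $s\le3$, and by concavity their sum is at most $s(1-\frac12\log s)\le1$.

**Theorem 4** *For every stationary source,*
$$e(g^*,P)\le\pi_n(P)+\frac{\log n}{2\log_AN}+O(\delta_N).\tag{1}$$
*Moreover, for every $M\ge1$,*
$$e(g^*,P)\le\pi_n(P)+\frac{\log M}{2\log_AN}+\beta(M)+\frac{2n\lambda^5}{N}+O(\delta_N).\tag{2}$$

**Discussion:**

1. The algorithm runs in polynomial time and does not need to know $M$. It learns the oracle's rule on matches that it has seen often. On other matches it takes a vote among recent occurrences of a suffix.

2. Its ingredients are known. Step 2 is exponential weighting [8]. Step 3 uses the randomized halving rule, for which see [9]; halving over earlier occurrences of a string is used by Kosoy [10]. Averaging over the starting time is used in [11]. The telescoping over context lengths in Lemma A1 is close to the chain-rule argument of [7].

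## Appendix

### Proof of Theorem 4

Let $G(r,u)$ be the event that $X_{-r+1}^0=X_{-r+1-j}^{-j}$ for some $1\le j\le\min(u,n)$.

**Lemma A1** *For every stationary source, $b>0$, and integers $r,u\ge1$,*
$$\sum_{k=0}^{r-1}E\left[\mathbf 1_{G(r,u)}\min\left\{b,\log\frac1{q_k(X_1)}\right\}\right]\le b+\log u+\log(1+\ln n).$$

**Proof:** Put $\phi(x)=(b+\log(ux))_+$, with $\phi(0)=0$, and let
$$\Gamma_k=\phi(c_k)-\phi(c_k(X_1))\ge0.$$
On $G(r,u)$ we have $c_k\ge1/u$, so $\phi(c_k)\ge b$. On this event, $\Gamma_k$ equals either $\log(1/q_k(X_1))$ or $\phi(c_k)$. It is therefore at least the minimum in the lemma.

The quantity $c_k(X_1)$ is $c_{k+1}$ evaluated one time step later. By stationarity,
$$E\Gamma_k=E\phi(c_k)-E\phi(c_{k+1}).$$
The sum is thus at most $\phi(c_0)$, and $c_0\le1+\ln n$. ∎

By stationarity, averaging over $\tau$ is equivalent to averaging over one sequential pass through the times $0,\dots,N-n$. In this pass, $J$ consists of the earlier times having the current value of $S_n(\cdot)$.

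Suppose a string $s$ is that value on $v$ occasions. Step 2 is used for $s$ only if $v>T$. Exponential weighting with $A$ experts, learning rate $\eta$, and losses in $[0,1]$ has regret at most $(\ln A)/\eta+\eta v/8$ over $v$ rounds [8, Theorem 2.2]. For $\eta=1/\lambda$ and $v>\lambda^2$, this is $O(v/\lambda)$. Omitting the first $T$ rounds can only decrease the predictor's loss. Comparing with the constant prediction $h(s)$ and summing over $s$ gives
$$\Pr[\text{Step 2 is used and errs}]\le\pi_n(P)+O(1/\lambda).\tag{3}$$

Each string leads to Step 3 at most $T$ times during the pass. Hence, for every fixed set $\mathcal C$ of strings,
$$\Pr[\text{Step 3 is used},\ S_n\in\mathcal C]\le 2T|\mathcal C|/N.\tag{4}$$

Given $k$ and the source sequence, Step 3 errs with probability at most $\frac12\min\{2,\log(1/q_k(X_1))\}$. We divide its contribution into three cases.

* If $|S_n|<\ell$, there are at most $N/\lambda^3$ possible strings. By (4), the contribution is at most $2/\lambda$.
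* If $|S_n|\ge T$, then $G(T,n)$ holds. By Lemma A1, the contribution is $O(\lambda/T)=O(1/\lambda)$.
* If $\ell\le|S_n|<T$ and $G(\ell,u)$ holds, where $u\le N$, then Lemma A1 bounds the contribution by
$$\frac{\log u+O(\log\lambda)}{2\ell}=\frac{\log u}{2\log_AN}+O(\delta_N).$$

For $u=n$ these cases are exhaustive, which proves (1).

For (2) we may assume $M<n$. Take $u=M+T$, so that $\log u=\log M+O(\log\lambda)$. It remains to bound the probability that Step 3 is used, $\ell\le|S_n|<T$, and $G(\ell,u)$ fails. In that case $S_n$ occurs in $X_{-n}^{-M-T}$.

Let $\mathcal C$ consist of the strings of length less than $T$ and probability at least $1/(n\lambda)$. Then $|\mathcal C|\le Tn\lambda$. By (4), these strings contribute at most $2n\lambda^5/N$.

Otherwise, some suffix of $X_{-T+1}^0$ of probability less than $1/(n\lambda)$ occurs in $X_{-n}^{-M-T}$. The shortest such suffix then occurs there too. If the two blocks were independent, the union bound would give this event probability at most $1/\lambda$. Its actual probability is therefore at most $1/\lambda+\beta(M)$. This proves (2). ∎

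### Proof of Theorem 3

Set
$$m=\left\lfloor\frac\mu{\lambda^2}\right\rfloor,\quad D=\left\lceil\frac{N\lambda}m\right\rceil,\quad L=\lceil\log_A(N\lambda^2)\rceil,\quad f=\left\lfloor\log\frac m{\lambda^2}\right\rfloor.$$
Then $\lambda^5\le m\le n$, $N\lambda\le Dm\le2N\lambda$, $f\le L=\Theta(\lambda)$, and $f=\Theta(\log\mu)$. Also,
$$\frac fL=\frac{\log\mu}{\log_AN}+O(\delta_N).\tag{5}$$
Below, $i\equiv j$ means congruence modulo $2L$.

*The dictionary.* Call a position $i$ *free* if $(i-1)\bmod L<f$. For $1\le d\le D$ and $1\le i\le m$, let
$$W_d(i)=U_d(i\bmod2L)+\xi_d(i)\pmod A.$$
Each $U_d(\cdot)$ is uniform on $\mathbf A$. The variable $\xi_d(i)$ is a fair bit at free positions and is zero elsewhere. All these variables are independent.

*The source.* Fix a dictionary. A stationary hidden Markov chain $Z_t$ has states $(d,i)$, which emit $W_d(i)$. It has $\kappa=2L+2$ further states, which successively emit the *marker* $10^{2L}1$.

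At the end of the marker, the chain moves to $(d,1)$ with $d$ uniform. From $(d,i)$ with $i<m$, it starts a marker with probability $1/(4m)$ and otherwise moves to $(d,i+1)$. From $(d,m)$ it always starts a marker. The law of $Z$ does not depend on the dictionary, and
$$\Pr[Z_0=(d,i)]=\frac{w_i}{DC},\qquad w_i=\left(1-\frac1{4m}\right)^{i-1}\in\left[\tfrac34,1\right],\tag{6}$$
where $C=\kappa+\sum_iw_i\in[3m/4,2m]$. Each marker state has probability $1/C$.

**Lemma A2** *The following hold for the random dictionary.*

1. *Consider two equally long blocks at different places. If the later one, in the lexicographic order of $(d,i)$, has $z$ free positions, then the blocks agree with probability at most $2^{-z}$.*
2. *Let $I$ consist of $L$ consecutive positions of $W_d$, and let $\Delta\not\equiv0$. For each $p\in I$, let $y_p$ be either $W_d(p-\Delta)$, a fixed letter, or a specified letter of another word. Then*
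$$\Pr[W_d(p)=y_p\text{ for all }p\in I]\le A^{-L}.$$

**Proof:** For part 1, reveal all the $U$'s and then the bits in order. Each free position of the later block matches with conditional probability at most $1/2$.

For part 2, condition on everything except the $L$ variables $U_d(p\bmod 2L)$, $p\in I$. Each equation determines the variable at $p$, either directly or from the variable at $p-\Delta$. Modulo $2L$, the progression $p,p-\Delta,p-2\Delta,\dots$ covers a residue class modulo $\gcd(\Delta,2L)\le L$. It therefore meets the complement of $I$. Thus the equations have at most one solution among $A^L$ equally likely assignments. ∎

Put $K_1=L\lceil4\lambda/f\rceil$ and $K=K_1+2\kappa=O(\lambda^2/\log\mu)$. Call the dictionary *regular* if it contains no block $0^{2L}$ and all its blocks of length $K_1$ are distinct. It fails to be regular with probability at most
$$DmA^{-2L}+(Dm)^22^{-4\lambda}\le2/N.\tag{7}$$

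**Lemma A3** *For every dictionary, $\beta(\mu)<1/(2N)$. For a regular dictionary, the source is Markov of order $K$, and*
$$\Pr[P(X_{-K+1}^0)\ge1/(2N)]\le2K/m.$$

**Proof:** Start two copies of $Z$ in arbitrary states. Give them a common signal to end the current word, occurring independently at each step with probability $1/(4m)$. In the absence of signals, each copy spends at most $\kappa$ of the next $m$ steps in a marker. If the first signal arrives while both copies are in words, they meet. This has probability at least
$$(m-2\kappa)\cdot\frac1{4m}\cdot\frac34\ge\frac18.$$
Consequently $\beta(\mu)\le(7/8)^{\lambda^2}<1/(2N)$.

Now let the dictionary be regular, and consider an output block of length $K$. Any occurrence of $0^{2L}$ belongs to a marker and reveals the hidden state. If there is no such occurrence, the middle $K_1$ letters meet no marker. They then form a dictionary block and again reveal the hidden state.

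Thus every possible $K$-block determines the hidden state at some time within it. By the Markov property of $Z$, the output before the block is conditionally independent of the output after it.

By (6), a block without $0^{2L}$ has probability at most $2/(Dm)<1/(2N)$. The remaining blocks have total probability at most $K/C\le2K/m$. ∎

Let $\theta$ be the probability that $Z_1$ is a free position of a word. The weights $w_i$ decrease, and the free positions come first in each period. Hence
$$\theta\ge\frac fL\left(1-\frac\kappa C\right)\ge\frac fL-O(1/\lambda).\tag{8}$$

**Lemma A4** *Averaged over the dictionary:*

1. *every predictor has error at least $\theta/2-O(1/\lambda)$;*
2. *$\pi_n=O(1/\lambda)$;*
3. *$\tilde\pi_n\le\theta/2-cf/L+O(1/\lambda)$, even if ties count as errors, where $c>0$ is absolute.*

**Proof of part 1:** Call time $0$ *fresh* if $Z_0=(d,i)$ and no earlier word meeting $[-N,0]$ has index $d$. The expected number of such earlier words is at most $N/C$. Their indices are independent and uniform, and independent of the timing. The probability that time $0$ lies in a word but is not fresh is therefore at most $N/(CD)\le2/\lambda$.

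Condition on a hidden path for which time $0$ is fresh and $Z_1=(d,i+1)$ is free. The bit $\xi_d(i+1)$ is independent of $(X_{-N}^0,U_d)$. Every predictor then errs with probability at least $1/2$. These paths have total probability $\theta-O(1/\lambda)$.

**Proof of part 2:** For $i\ge L$, let $V(d,i)$ be the $L$-block of $W_d$ ending at $i$. Let $\sigma(d,i)$ be the longest suffix of $W_d(1..i)$ occurring in $W_d(1..i-1)$. Call $(d,i)$ *good* if $2L\le i<m$ and:

* (a) $|\sigma(d,i)|\ge L$;
* (b) $V(d,i)=V(d',j)$ implies $d'=d$ and $j\equiv i$;
* (c) there is no $j\equiv i$ with $L\le j<i$ such that $W_d(1..j)$ is a suffix of $W_d(1..i)$.

A word contains at most $2L2^f=O(m/\lambda)$ different $L$-blocks, and (a) fails only at their first occurrences. By Lemma A2, (b) fails with probability at most $DmA^{-L}\le2/\lambda$. By the same lemma, (c) fails with probability at most $\sum_{k\ge1}2^{-kf}=O(1/\lambda)$. Using (6), we conclude that $Z_0$ is a good pair with probability $1-O(1/\lambda)$.

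*The map $\sigma$ is one-to-one on good pairs.* Suppose two distinct good pairs have the same value $s$. By (a) and (b), they are $(d,i)$ and $(d,i')$ with $i\equiv i'$, say $i<i'$. The string $s$ also ends at some $j<i$. By (b) and (c), $j\equiv i$ and $j>|s|$. Maximality of the two matches forces the letters
$$W_d(j-|s|),\qquad W_d(i-|s|),\qquad W_d(i'-|s|)$$
to be pairwise distinct. But $W_d$ takes at most two values on each residue class modulo $2L$, a contradiction. This three-occurrence argument is familiar from the study of the Ehrenfeucht–Mycielski sequence [12].

*The longest match usually equals $\sigma(Z_0)$.* Condition on a hidden path with time $0$ fresh and $Z_0=(d,i)$, where $i\ge2L$. Let $F$ be the event that $V(d,i)$ has an occurrence in $X_{-n}^{-1}$ beginning before the current word.

Part 2 of Lemma A2 covers every possible such occurrence, except one that straddles the start of the word at a lag divisible by $2L$. There is at most one such lag. The corresponding block is independent of the $f$ free bits of $V(d,i)$, because $i\ge2L$. Thus
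$$\Pr[F]\le nA^{-L}+2^{-f}=O(1/\lambda).$$

Suppose $(d,i)$ is good and $F$ fails. Since $m\le n$, we have $|S_n|\ge|\sigma(d,i)|\ge L$. An earlier occurrence of $S_n$ must therefore end at a position $j$ of the current word, with $L\le j<i$. By (b), $j\equiv i$, and by (c), $|S_n|<j$. This occurrence lies wholly inside the word, so $S_n=\sigma(d,i)$.

We have shown that, with probability $1-O(1/\lambda)$,
$$Z_0=(d,i)\text{ is good},\qquad S_n=\sigma(d,i),\qquad Z_1=(d,i+1).\tag{9}$$
By injectivity, we may define $h(\sigma(d,i))=W_d(i+1)$ on good pairs. This rule is correct on (9).

**Proof of part 3:** For a string $s$, let $\rho(s)$ be the source probability that $s$ ends at time $0$ and a marker meets $[-2L,1]$. Call a good pair *clean* if $s=\sigma(d,i)$ satisfies
$$|s|\le2L-2,\qquad\rho(s)\le\frac1{4DC}.$$

By Lemma A2, the first condition fails with probability at most $m2^{-(2f-1)}=O(1/\lambda)$. For the second, each past has at most $2L$ suffixes of length at most $2L-2$, so
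$$\sum_{|s|\le2L-2}\rho(s)=O(L^2/C).$$
Since $\sigma$ is one-to-one, at most $O(DL^2)$ further good pairs are excluded. We may therefore replace "good" by "clean" in (9).

For a clean pair, (b) and (6) give
$$DC\cdot P(sa)=\sum_jw_{j+1}\mathbf 1\{W_d(j+1)=a\}+\rho_a,\qquad0\le\rho_a\le\tfrac14.\tag{10}$$
The sum is over the positions $j<m$ at which $s$ ends in $W_d$, all of which satisfy $j\equiv i$. If $i+1$ is not free, all these positions have the same successor, and the prediction is correct.

Now fix $(d,i)$ with $2L\le i<m$ and $i+1$ free, without conditioning on cleanness. Let $s^*$ be the longest suffix of $W_d(1..i)$, of length at most $2L-1$, that also ends at an earlier position $j\equiv i$. Take $s^*$ empty if there is none. Let $J^*$ be the set of positions $j\equiv i$, with $j\ne i$ and $j<m$, at which $s^*$ ends.

Neither $s^*$ nor $J^*$ depends on the bits $\xi_d(j+1)$ with $j\equiv i$. For a clean pair, $s^*=\sigma(d,i)$. Put
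$$\zeta_j=2\xi_d(j+1)-1,\qquad Y=\sum_{j\in J^*}w_{j+1}\zeta_j.$$
By (10), at a clean pair the correct letter is the unique maximizer whenever $\zeta_iY\ge-1/4$. If $|J^*|=2$ and the two signs are opposite, then $|Y|\le1/4$. Therefore
$$\Pr[\zeta_iY<-\tfrac14]=\tfrac12\Pr[|Y|>\tfrac14]\le\tfrac12-\tfrac14\Pr[|J^*|=2].\tag{11}$$

Suppose $i\ge m/2$. Put $B=m/(2L)$ and choose $k$ with $B\le2^k<2B$. Then $k+1\le2f-1$. Read the free bits backwards from each position $j\equiv i$, over at most $2L-1$ letters. These bit strings are independent, and at least $B/3$ of the positions lie in $[2L,i)$.

We have $|J^*|=2$ if two of those positions first disagree with $i$ at bit $k+1$, while no other $j\ne i$ agrees with $i$ through bit $k$. Hence
$$\Pr[|J^*|=2]\ge\binom{\lceil B/3\rceil}{2}2^{-2k-2}(1-2^{-k})^{B+1}\ge c_0$$
for an absolute constant $c_0>0$. By (6), the pairs with $m/2\le i<m$ and $i+1$ free have total probability at least $f/(6L)$. Summing (11) proves part 3 with $c=c_0/24$. ∎

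By (5), (8) and Lemma A4, both excess-error bounds of Theorem 3 hold on average over the dictionary. Excess errors lie in $[-1,1]$. By (7), each bound therefore holds for some regular dictionary.

It remains to make the transition probabilities positive. Let $P$ be the source of that dictionary. Let $P_\gamma$ be the stationary order-$K$ Markov source whose $(K+1)$-block law is $(1-\gamma)P+\gamma A^{-K-1}$. Its transition probabilities are positive. Since $P$ is Markov of order $K$, all finite-dimensional laws of $P_\gamma$ converge to those of $P$ as $\gamma\to0$.

The quantities $e(g,\cdot)$ and $\pi_n$ are continuous in these laws. The quantity $\tilde\pi_n$, with ties counted as errors, is upper semicontinuous. For order-$K$ Markov sources, $\beta(\mu)$ is the distance from independence of the finite blocks $X_{-K+1}^0$ and $X_\mu^{\mu+K-1}$, so it is continuous too. By Lemma A3, $P_\gamma$ has all the stated properties for sufficiently small $\gamma$. ∎

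### Proof of Theorems 1 and 2

The upper bounds follow from Theorem 4. The remaining case $n>N/2$ of Theorem 1 occurs only for $A=2$, and a coin toss then suffices.

For the lower bounds, apply Theorem 3 with $\mu=n$ and $\mu=\min(n,M)$, respectively. If $\mu<\lambda^7$, the claimed main term is $O(\delta_N)$, and the uniform memoryless source shows that the minimax excess is nonnegative. ∎

## Concluding Remarks

As in the last part of [1], one may ask for a probability assignment $Q(\cdot\mid X_{-N}^0)$ instead of a guess. The excess error is then replaced by the excess code length
$$-E\log Q(X_1\mid X_{-N}^0)-H(X_1\mid S_n).$$

**Theorem 5** *Under the hypotheses of Theorems 1 and 2, the minimax excess code lengths are, respectively,*
$$\frac{\log n}{\log_AN}+O(\delta_N)\qquad\text{and}\qquad\frac{\log\min(n,M)}{\log_AN}+O(\delta_N).$$

**Proof:** In Step 2, use the add-one rule on the letters $X_{t+1}$, $t\in J$. Its regret against any fixed distribution over $v$ rounds is at most $(A-1)\log(v+1)$. This is $O(v/\lambda)$ for $v>T$, so the analogue of (3) holds with $H(X_1\mid S_n)$ in place of $\pi_n$.

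In Step 3, use the distribution $(1-1/\lambda)q_k+1/(A\lambda)$. Its loss is at most
$$\min\left\{b,\log\frac1{q_k(X_1)}\right\}+O(1/\lambda),\qquad b=\log(A\lambda).$$
Repeat the proof of Theorem 4 with this value of $b$ in Lemma A1. The events that were bounded there by their probability alone have total probability $O(1/\lambda)$, and now cost $O(b/\lambda)=O(\delta_N)$. Averaging the assignment over $\tau$ and $k$ can only reduce the loss. For $n>N/2$, use the uniform assignment.

For the converse, take $\mu$ as in the proof of Theorems 1 and 2. The case $\mu<\lambda^7$ is again covered by the uniform source. Otherwise, the proof of part 1 of Lemma A4 shows that, with probability $\theta-O(1/\lambda)$, the next letter contains an unseen fair bit. The average code length is thus at least $\theta-O(1/\lambda)$. By part 2 of that lemma, Fano's inequality and concavity, the average of $H(X_1\mid S_n)$ over dictionaries is $O(\delta_N)$. The result follows from (5), (8) and Lemma A3. ∎

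## References

[1] J. Ziv, "An efficient universal prediction algorithm for unknown sources with limited training data," *IEEE Trans. Inform. Theory*, vol. 48, pp. 1690–1693, 2002. Numbered statements refer to the version dated April 27, 2002.

[2] J. Ziv, "Correction to 'An efficient universal prediction algorithm for unknown sources with limited training data'," *IEEE Trans. Inform. Theory*, vol. 50, pp. 1851–1852, 2004.

[3] Y. Hershkovits and J. Ziv, "On sliding-window universal data compression with limited memory," *IEEE Trans. Inform. Theory*, vol. 44, 1998.

[4] J. Ziv, "A universal prediction lemma and applications to universal data compression and prediction," *IEEE Trans. Inform. Theory*, vol. 47, 2001.

[5] P. Jacquet, W. Szpankowski and I. Apostol, "A universal predictor based on pattern matching," *IEEE Trans. Inform. Theory*, vol. 48, 2002.

[6] J. Ziv and N. Merhav, "On context-tree prediction of individual sequences," *IEEE Trans. Inform. Theory*, vol. 53, 2007; arXiv:cs/0508127.

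[7] V. Sharan, S. Kakade, P. Liang and G. Valiant, "Prediction with a short memory," *Proc. STOC*, 2018; arXiv:1612.02526.

[8] N. Cesa-Bianchi and G. Lugosi, *Prediction, Learning, and Games*, Cambridge University Press, 2006.

[9] A. R. Karlin and Y. Peres, *Game Theory, Alive*, American Mathematical Society, 2017, Chapter 18.

[10] V. Kosoy, "Stringological sequence prediction I: efficient algorithms for predicting highly repetitive sequences," arXiv:2603.26852, 2026.

[11] Y. Han, S. Jana and Y. Wu, "Optimal prediction of Markov chains with and without spectral gap," arXiv:2106.13947, 2021.

[12] A. Ehrenfeucht and J. Mycielski, "A pseudorandom sequence—how random is it?" *Amer. Math. Monthly*, vol. 99, 1992.
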